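# When Does Policy Optimization with Surrogate Derivatives Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuliani, Balta, and Lygeros obtain a surrogate derivative of a degenerate nonlinear program by regularizing it around a nominal solution. In policy optimization the nominal solution changes at every iteration, so it is unclear whether the guarantees of gradient descent survive. We settle this question for analytic programs whose minimizers form a regular manifold. The answer depends only on the curvature of the surrogate derivative. If the curvature vanishes, then, locally, the iterates converge for every analytic cost, become $\epsilon$-stationary in $o(1/\epsilon)$ steps, and almost surely avoid strict saddles. On every problem with nonzero curvature, all three guarantees fail. There are analytic costs for which the parameters circulate forever and the number of steps is of order $\epsilon^{-2+\tau}$, with $\tau>0$ arbitrarily small. There is also an open set of costs for which strict saddles attract an open set of initial points. Endless circulation occurs already for a convex quadratic program in two variables with a convex quadratic cost.

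## I. Introduction

Optimization-based controllers are often tuned by gradient descent on a performance measure, which requires the sensitivity of the solution of a nonlinear program (NLP) to its parameters. With redundant actuators or free terminal states, the minimizers need not be isolated, and there is no solution map to differentiate. Zuliani, Balta, and Lygeros [1] address this by adding proximal terms along the degenerate directions, anchored at the solution returned by the solver. The regularized problem has a derivative, called the surrogate derivative. They show that small displacements of the anchor are harmless and leave convergence guarantees for policy optimization to future work.

Over a whole optimization run, however, the anchor follows the solver, and each iteration differentiates a different function. We ask: *for which NLPs does this scheme behave like gradient descent?* For a true gradient and an analytic cost, bounded iterates converge and have finite length [2], [3], and strict saddles are almost surely avoided [4]. We characterize the problems that retain these properties. Our contributions are:

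1. we prove that the guarantees hold when the surrogate derivative has zero curvature, although finite steps make the anchor drift (Theorem 1);
2. for every problem with nonzero curvature, we construct analytic costs whose iterates accumulate on a closed curve, and we determine the worst-case complexity exponent (Theorem 2);
3. we show that nonzero curvature also allows robust convergence to strict saddles (Theorem 3), so that each guarantee is equivalent to zero curvature (Corollary 1).

*Related work.* Arbel and Mairal [5] obtain a pseudoinverse derivative for unconstrained problems with manifolds of minimizers, and they characterize the limits of the resulting algorithms assuming that the iterates converge. Vicol et al. [6] show that warm starts affect which solution is found. Masiha et al. [7] prove stationarity guarantees when the best minimizer is selected before differentiating. Bolte et al. [8] exhibit cycles when nonsmooth implicit differentiation is used without its invertibility hypothesis. In our setting all data are analytic, and small steps always decrease the cost.

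Path dependence of pseudoinverse continuation is classical in robotics [9], and its characterization by Lie brackets is due to Shamir and Yomdin [10]. The curvature used here is that same obstruction. Our subject is its effect on optimization.

The closest results concern horizontal gradient flows in sub-Riemannian geometry, which are the continuous-time limits of our iteration. Dinh, Kurdyka, and Orro [11] showed by example that such trajectories can have infinite length and accumulate on a closed curve. They also proved convergence for generic polynomials on a class of corank-one distributions, and [12] treats the Engel distribution. We show that cycling occurs for *every* nonintegrable analytic connection, of any rank and corank, in discrete time and with a sharp exponent. To our knowledge, this converse to Łojasiewicz's theorem is new.

The construction borrows Coron's return method [13] and the standard flexibility of regular horizontal curves, see e.g. [14]. The stabilization of saddles by a nonsymmetric Jacobian is familiar from games [15].

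*Notation.* Analytic means real-analytic, $\mathbb T=\mathbb R/\mathbb Z$, $\operatorname{col}$ denotes vertical stacking, and $\Pi_{\mathcal P}$ is the orthogonal projector onto $\mathcal P$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, and $a\sim b$ if $a/b\to1$. For sequences, these relations refer to large indices.

## II. Problem statement

For $\theta\in\mathbb R^n$, consider the NLP
$$
\underset{x\in\mathbb R^{n_x}}{\text{minimize}}\ \ f_\theta(x)\quad\text{subject to}\quad g_\theta(x)\le0,\quad h_\theta(x)=0, \tag{1}
$$
with data analytic in $m=(\theta,x)$ and Lagrangian $\mathcal L_\theta$. At a KKT point with active set $\mathcal I$, let $H=\nabla^2_{xx}\mathcal L_\theta$ and $\Gamma=\nabla_x\operatorname{col}(g_{\theta,\mathcal I},h_\theta)$. Under strict complementarity, the degenerate subspaces of [1] are
$$
\mathcal U=\operatorname{null}\Gamma^\top,\qquad \mathcal P=\operatorname{span}\{v:\Gamma v=0,\ v^\top Hv=0\}.
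$$
For $\rho_1,\rho_2>0$, the *surrogate derivative* is the matrix $V(m)$ determined by
$$
\begin{bmatrix}H+\rho_1\Pi_{\mathcal P}&\Gamma^\top\\ \Gamma&-\rho_2\Pi_{\mathcal U}\end{bmatrix}
\begin{bmatrix}V\\W\end{bmatrix}
=-\begin{bmatrix}\nabla^2_{\theta x}\mathcal L_\theta\\ \nabla_\theta\operatorname{col}(g_{\theta,\mathcal I},h_\theta)\end{bmatrix}. \tag{2}
$$

We study problems whose degeneracy persists as $\theta$ varies.

**Assumption 1.** The set $\mathcal M$ is a connected embedded analytic manifold of pairs $(\theta,x)$, with $x$ a local minimizer of (1), such that:

1. the projection $m\mapsto\theta$ is a submersion on $\mathcal M$;
2. locally on $\mathcal M$ there is a $C^1$ choice of strictly complementary multipliers for which $H\succeq0$ on $\operatorname{null}\Gamma$;
3. the tangent space of the slice $\mathcal M_\theta=\{x:(\theta,x)\in\mathcal M\}$ is $\mathcal P$.

The active gradients may be linearly dependent. Without constraints, this is the parametric Morse–Bott condition of [5]. For a convex quadratic program (QP), it holds near any strictly complementary solution around which the active-set KKT system stays solvable and has constant rank.

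A *cost* is a function $J(\theta,x)$, analytic near the compact subset of $\mathcal M$ under consideration. Its *surrogate gradient* is $G=\nabla_\theta J+V^\top\nabla_xJ$.

**Definition 1.** Fix $\kappa\ge0$. A *run* is a sequence $m_k=(\theta_k,x_k)\in\mathcal M$ satisfying
$$
\theta_{k+1}=\theta_k+d_k,\qquad d_k=-\alpha_kG(m_k), \tag{3a}
$$
$$
\|x_{k+1}-x_k-V(m_k)d_k\|\le\kappa\|d_k\|^2, \tag{3b}
$$
where $\alpha_k\in(0,1]$ and $t_k:=\sum_{l<k}\alpha_l\to\infty$. We write $G_k=G(m_k)$ and $J_k=J(m_k)$.

Condition (3b) says that the surrogate derivative predicts the next output of the solver correctly to first order. Constants below may depend on $\kappa$. Our objective is to determine when runs converge, how fast, and to which points.

## III. Preliminaries on the surrogate derivative

**Lemma 1.** Under Assumption 1, $V(m)$ is the unique matrix such that $\Pi_{\mathcal P}V=0$ and $(d,Vd)$ is tangent to $\mathcal M$ for all $d$. In particular, $V$ is analytic and independent of $\rho_1,\rho_2$.

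*Proof.* Let $(v,w)$ be a null vector of the matrix in (2). Since $\operatorname{range}\Gamma\perp\mathcal U$, the second row gives $\Gamma v=0$ and $\Pi_{\mathcal U}w=0$. The first then gives $v^\top Hv+\rho_1\|\Pi_{\mathcal P}v\|^2=0$. Hence $v\in\mathcal P\cap\mathcal P^\perp$ and $w\in\mathcal U\cap\mathcal U^\perp$, so the matrix is nonsingular.

For each $d$ there is exactly one tangent vector $(d,v)$ with $v\perp\mathcal P$. The active set is locally constant by strict complementarity. Differentiating the KKT equations along $(d,v)$ therefore gives a solution $(v,w)$ of (2), in the direction $d$, with $\rho_1=\rho_2=0$. Then $(v,w-\Pi_{\mathcal U}w)$ solves it for all $\rho_1,\rho_2$. ∎

The *nearest-point solver* returns the point of $\mathcal M_{\theta+d}$ closest to $x$. In a local parameterization $\chi(\theta,z)$ of the slices, this point solves $D_z\chi^\top(\chi-x)=0$. By the implicit function theorem it is analytic in $(m,d)$ for small $d$, and its derivative at $d=0$ is orthogonal to $\mathcal P$. By Lemma 1, this solver satisfies (3b) on compact sets, for small $d_k$ and a suitable $\kappa$.

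Let $Z=\operatorname{col}(I,V)$. Its columns $Z_1,\dots,Z_n$ are vector fields on $\mathcal M$, and we set $\bar\nabla\psi=\operatorname{col}(Z_1\psi,\dots,Z_n\psi)$, so that $G=\bar\nabla J$. For any $C^2$ function $\psi$, Taylor's theorem and (3b) give
$$
\psi(m_{k+1})=\psi(m_k)+\bar\nabla\psi(m_k)^\top d_k+O(\|d_k\|^2), \tag{4}
$$
uniformly for $m_k$ in a compact set and $d_k$ small.

**Definition 2.** The *curvature* is the family of vectors $\Omega_{ij}\in\mathcal P$ defined by the Lie brackets $[Z_i,Z_j]=(0,\Omega_{ij})$. The problem is *flat* if $\Omega\equiv0$, and *curved* otherwise.

By analyticity, a curved problem has $\Omega\neq0$ on a dense open set. Problems with $n=1$ are flat.

**Definition 3.** The *surrogate Hessian* is the matrix $S$ with entries $S_{ij}=Z_jZ_iJ$. A *strict saddle* is a point where $G=0$ and $v^\top Sv<0$ for some $v$.

Since $v^\top Sv$ is the second derivative of $J$ along $\dot m=Zv$, a strict saddle can be improved by moving $\theta$ along a straight line. Note that
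$$
S_{ij}-S_{ji}=\nabla_xJ^\top\Omega_{ji}. \tag{5}
$$

The following properties hold regardless of curvature.

**Proposition 1.** For every compact $K\subset\mathcal M$ and every cost, there is $\bar\alpha>0$ such that each run in $K$ with $\alpha_k\le\bar\alpha$ satisfies $G_k\to0$ and
$$
J_k-J_{k+1}\ge\tfrac12\alpha_k\|G_k\|^2,\qquad \min_{l\le k}\|G_l\|=o(t_k^{-1/2}). \tag{6}
$$
If $S$ is nonsingular at one accumulation point $m^*$, the run converges to $m^*$.

*Proof.* The inequality is (4) with $\psi=J$. It gives $\sum\alpha_k\|G_k\|^2<\infty$, and the rate follows because the tails of this series vanish. By (4), $\psi(m_k)$ converges whenever $\bar\nabla\psi=O(\|G\|)$ on $K$. Taking $\psi=\|G\|^2$ shows that $\|G_k\|$ converges, necessarily to zero.

Let $\psi_0$ be a smooth bump function, supported where $S$ is nonsingular, with unique maximizer $m^*$. The function $\psi=\psi_0-\bar\nabla\psi_0^\top S^{-1}G$ satisfies $\bar\nabla\psi=O(\|G\|)$. Hence $\psi_0(m_k)$ converges. Its limit is $\psi_0(m^*)$, so $m_k\to m^*$. ∎

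Even small convex problems can be curved.

**Example 1.** Two redundant actuators with gains $\theta\in\mathbb R^2\setminus\{0\}$ are allocated by the QP
$$
\underset{x\in\mathbb R^2}{\text{minimize}}\ \ \tfrac12\big(\theta^\top x-\tfrac12(\|\theta\|^2-1)\big)^2. \tag{7}
$$
Write $\theta=Re$ with $e=(\cos\varphi,\sin\varphi)$, and let $\perp$ denote rotation by $\pi/2$. The minimizers are $x=\eta(R)e+ze^\perp$, where $\eta(R)=(R-R^{-1})/2$ and $z\in\mathbb R$. Assumption 1 holds with $\mathcal P=\operatorname{span}e^\perp$. The condition $\Pi_{\mathcal P}\,dx=0$ reads $dz+\eta\,d\varphi=0$, so
$$
Ze=\partial_R,\qquad Ze^\perp=R^{-1}(\partial_\varphi-\eta\,\partial_z). \tag{8}
$$
Since $[\partial_R,\partial_\varphi-\eta\partial_z]=-\eta'\partial_z\ne0$, the problem is curved. △

## IV. Convergence for flat problems

In a flat problem, the Frobenius theorem partitions $\mathcal M$ into leaves. Each leaf is locally the graph of an analytic selection of minimizers with Jacobian $V$. A run generally changes leaf at every step, so the classical convergence theorem does not apply directly.

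We say that $K\subset\mathcal M$ *has a label* if there is an analytic vector-valued map $c$ near $K$ such that $Z_ic=0$ for all $i$ and $m\mapsto(\theta,c(m))$ is an immersion. In a flat problem, every sufficiently small set has a label. If $\mathcal P$ is a fixed subspace, as in [1, Example 1], the problem is flat and $c=\Pi_{\mathcal P}x$ is a global label.

**Theorem 1.** Let the problem be flat, and let $K\subset\mathcal M$ be a compact set with a label. For every cost there is $\bar\alpha>0$ with the following properties.

1. Every run in $K$ with $\alpha_k\le\bar\alpha$ has finite length, converges to a point where $G=0$, and satisfies $\min_{l\le k}\|G_l\|=o(1/t_k)$.
2. For the nearest-point solver with a constant step $\alpha\le\bar\alpha$, the initial points whose run stays in $K$ and converges to a strict saddle form a null subset of $\mathcal M$.

The proof is in Appendix B.

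## V. Failure of convergence for curved problems

We say that the problem is *bracket generating* if the $Z_i$ and their iterated brackets span the tangent space of $\mathcal M$ at some point. Every curved problem with $\dim\mathcal P=1$ is bracket generating.

**Theorem 2.** Let the problem be curved. Let $\mathcal O\subset\mathcal M$ be a nonempty open set, $q\ge1$ an integer, and $\tau\in(0,1)$. There are nonempty open sets $\mathcal B\subset\mathcal N$, with $\overline{\mathcal N}\subset\mathcal O$ compact and $\operatorname{vol}\mathcal B\ge(1-\tau)\operatorname{vol}\mathcal N$, and a cost $J\ge0$ analytic near $\overline{\mathcal N}$, such that every run starting in $\mathcal B$ has the following properties.

1. It stays in $\mathcal N$. Its accumulation set is an embedded closed curve on which $J=0$ and $\theta$ is not constant.
2. It satisfies
$$
J_k\asymp t_k^{-\frac1{2q+1}},\qquad \|G_k\|\asymp t_k^{-\frac{q+1}{2q+1}},\qquad \sum_{l<k}\|d_l\|\asymp t_k^{\frac q{2q+1}}. \tag{9}
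$$

If the problem is bracket generating, $J$ can be taken nonnegative and analytic on all of $\mathbb R^{n+n_x}$.

The proof is in Appendix C. The same cost and the same set $\mathcal B$ work for every step size sequence in Definition 1, so decreasing the steps does not help.

With a constant step, the first iterate with $\|G_k\|\le\epsilon$ has index
$$
k\asymp\epsilon^{-2+1/(q+1)}.
$$
Together with (6), this shows that the supremum of the complexity exponents over analytic costs is exactly $2$ on every curved problem. In the setting of Theorem 1 it is at most $1$.

The costs in Theorem 2 are specially constructed, and by Proposition 1 their surrogate Hessians are singular along the limiting curve. The next failure persists under perturbation of the cost.

**Theorem 3.** Suppose $\Omega(m^*)\ne0$. There is a quadratic polynomial $J^*$ such that, for every sufficiently small compact neighborhood $K$ of $m^*$, there are $\bar\alpha>0$ and a neighborhood $\mathcal B$ of $m^*$ with the following property. For every cost sufficiently close to $J^*$ in the $C^3$ norm near $K$, every run from $\mathcal B$ with $\alpha_k\le\bar\alpha$ stays in $K$ and converges to a strict saddle.

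The proof is in Appendix D.

Say that a property holds *locally* if each point of $\mathcal M$ has a neighborhood $\mathcal O$ such that the property holds for every compact $K\subset\mathcal O$, every cost analytic near $K$, every $\kappa$, and all sufficiently small steps.

**Corollary 1.** Under Assumption 1, the following are equivalent.

1. The problem is flat.
2. Locally, every run in $K$ converges.
3. There is $\vartheta>1/2$ such that, locally, every run in $K$ satisfies $\min_{l\le k}\|G_l\|=O(t_k^{-\vartheta})$.
4. Locally, constant-step nearest-point runs in $K$ converge to strict saddles only from a null set.

*Proof.* Theorem 1 shows that 1 implies the other statements. If the problem is curved, Theorem 2 applied to nearest-point runs contradicts 2. It also contradicts 3 for large $q$, since $G_k\ne0$ for every $k$ on a nonconvergent run. Theorem 3 contradicts 4. ∎

**Remark 1 (Restoring convergence).** Suppose the cost is allowed to influence which minimizer is returned, as in optimistic bilevel optimization [7]. One can then take $x_{k+1}$ nearest to $x_k+Vd_k-\alpha_k\Pi_{\mathcal P}\nabla_xJ$. This is Riemannian gradient descent for $J|_{\mathcal M}$ in the metric $\|d\theta\|^2+\|\Pi_{\mathcal P}dx\|^2$, so the classical Łojasiewicz argument [3] applies whatever the curvature. The projector is already available from (2).

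## VI. Examples

Both examples are treated analytically. The first shows that cycling does not require a complicated cost.

**Example 2 (Continuation of Example 1).** Tune (7) with the tracking cost
$$
J(\theta,x)=\tfrac14\|x-\theta^\perp\|^2=\tfrac14\big(\eta^2+(z-R)^2\big).
$$
Its zero set in $\mathcal M$ is the circle $R=z=1$. By (8), $G=g_1e+g_2e^\perp$, where
$$
g_1=\tfrac12(\eta\eta'+R-z),\qquad g_2=-\frac{\eta(z-R)}{2R}.
$$
Near the circle, use the coordinates $\varphi$, $y=z-1$, and $p=g_1-y^3/32$. Put $\varepsilon=|p|(|y|+|p|)+y^4$. Up to quadratic terms, $\eta=y/2+g_1$ and $z-R=y/2-g_1$. Hence
$$
g_2=-y^2/8+O(|y|^3+\varepsilon),\qquad \eta g_2/R=-y^3/16+O(\varepsilon),\qquad \|G\|^2=O(\varepsilon).
$$
We also have $\partial_Rg_1=1+O(|y|+|p|)$ and $\partial_zg_1=-1/2$. Writing $+$ for the next iterate, (4) gives
$$
\begin{aligned}
\varphi^+&=\varphi+\alpha y^2/8+O\big(\alpha(|y|^3+\varepsilon)\big),\\
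y^+&=y-\alpha y^3/16+O(\alpha\varepsilon),\\
p^+&=(1-\alpha)p+O(\alpha\varepsilon).
\end{aligned}
$$
Apply Lemma 3 of Appendix A with $b=3$, $r=|y|$, $\pi=|p|$, $w=0$, and $\ell=r^3/16$. Every run with $|y_0|$ small and $|p_0|<|y_0|^{3/4}$ has $y_k^2\sim8/t_k$ and $p_k=O(|y_k|^3)$. Therefore
$$
J_k\sim1/t_k,\qquad \|\theta_k\|\to1,\qquad \varphi_k\sim\log t_k.
$$
The cost approaches its global minimum while the parameter winds around the unit circle infinitely often. △

The proofs of Theorems 2 and 3 use only that $V$ is analytic and that the columns of $\operatorname{col}(I,V)$ are tangent to $\mathcal M$. One might therefore look for another such $V$ with zero curvature. This is not always possible.

**Example 3 (No derivative is flat).** For $\theta\in\mathbb R^3\setminus\{0\}$, consider the pointing problem
$$
\underset{x\in\mathbb R^3}{\text{minimize}}\ \ \tfrac12(\theta^\top x)^2\quad\text{subject to}\quad\|x\|^2=1.
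$$
The minimizers form the great circle orthogonal to $\theta$. The multiplier is zero, and Assumption 1 holds with $\mathcal P=\operatorname{span}(\theta\times x)$.

Suppose that some analytic $V$ with the tangency property were flat. The projection $m\mapsto\theta$ is proper, so $\dot x=V\dot\theta$ can be solved along every parameter path. Since $\mathbb R^3\setminus\{0\}$ is simply connected, the result depends only on the endpoints of the path and the initial minimizer. This gives a continuous unit vector $x(\theta)\perp\theta$, contradicting the hairy ball theorem.

Thus every such $V$ is curved. By Theorem 2, each one admits a globally analytic cost with nonconvergent runs, generated for instance by returning the minimizer nearest to $x_k+Vd_k$. △

## VII. Conclusion

On a regular manifold of minimizers, policy optimization with surrogate derivatives has the local guarantees of analytic gradient descent exactly when the curvature vanishes. Any nonzero curvature permits endless circulation, a worst-case complexity exponent of $2$, and attracting strict saddles. Our analysis assumes strict complementarity and does not cover changes of the active set. We also leave open whether runs converge for generic costs when $\dim\mathcal P$ is arbitrary.

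## Appendix

### A. Analysis

Theorem 2 rests on two lemmas. The first constructs coordinates around a closed trajectory of $\dot m=Zu$ in which nearby trajectories spiral slowly inward.

**Lemma 2 (Normal form).** Let the problem be curved, $\mathcal O\subset\mathcal M$ nonempty and open, and $q\ge1$ an integer. An open subset of $\mathcal O$ has analytic coordinates
$$
(s,y,p,c)\in\mathbb T\times\mathbb R^{n_y}\times\mathbb R^{n-1}\times\mathbb R^{n_c},\qquad n_y\ge1,
$$
ranging over a neighborhood of $\mathbb T\times\{0\}$, with the following property. There are analytic functions $u\in\mathbb R^n\setminus\{0\}$, $E\in\mathbb R^{n\times(n-1)}$, and $\omega\in\mathbb R^{n_y}$ of $(s,y,c)$ such that $[\,u/\|u\|,\ E\,]$ is orthogonal and, on $\{p=0\}$,
$$
Zu=\partial_s-\omega^\top\partial_y,\qquad ZE_i=\partial_{p_i}, \tag{10}
$$
$$
\omega=\|y\|^{2q}y+O\big((\|y\|+\|c\|)\|y\|^{2q+1}\big). \tag{11}
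$$
If the problem is bracket generating, then $n_c=0$.

*Proof. Step 1: reduction.* Choose a point of $\mathcal O$ where the span of the $Z_i$ and their iterated brackets has maximal dimension $N$. Since $\Omega\neq0$ on a dense set, $n\ge2$ and $N\ge n+1$. Near this point the span is an analytic involutive distribution of constant rank. Let $c$ be a complete set of its first integrals. In the bracket generating case, analyticity gives $N=\dim\mathcal M$, so $n_c=0$.

Since $d\theta\,Z=I$ and $dc\,Z=0$, we can complete $(\theta,c)$ to coordinates $(\zeta,c)$, with $\zeta=(\theta,z)\in\mathbb R^N$. Center them at the chosen point, and put $n_y=N-n$. The equation $\dot m=Zv$ becomes
$$
\dot\zeta=Z(\zeta,c)v,\qquad\dot c=0, \tag{12}
$$
where $Z$ now denotes an $N\times n$ matrix with upper block $I$. For $c=0$, the brackets of its columns span $\mathbb R^N$.

*Step 2: a family of closed trajectories.* For such a system, there are arbitrarily small piecewise constant controls on $[0,1/2]$ at which the endpoint map from the origin is a submersion. This is the main lemma in the proof of the Chow–Rashevskii theorem [16, Section 3.2]. The property is open in $L^2$, so it holds for some small control of the form $v^0(s)=\sum_ja_j\sin(2\pi js)$ with finitely many terms.

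The endpoint map at time $1$ is then also a submersion at $v^0$. Choose an $N$-dimensional space $\mathcal W$ of trigonometric polynomials on which its differential is bijective. Because $v^0(1-s)=-v^0(s)$, every trajectory driven by $v^0$ retraces itself and closes at time $1$.

Let $v$ be a continuous periodic control uniformly close to $v^0$, and let $(y,c)$ be small. By the implicit function theorem, there is a unique small $w(v,y,c)\in\mathcal W$ such that the trajectory of (12) from $(0,y)$ with control $v+w$ closes at time $1$. Call this trajectory $\sigma_v(s,y,c)$. It is periodic in $s$, and it is analytic in $(s,y,c)$ when $v$ is a trigonometric polynomial.

For $v=v^0$ we have $w\equiv0$. In that case $D_y\sigma_v$ is injective, because the flow is a local diffeomorphism, and its $\theta$-component is zero. Therefore
$$
\big[\,Z(\sigma_v,c),\ D_y\sigma_v\,\big]\ \text{ is invertible for all }s\in\mathbb T. \tag{13}
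$$
This persists for $v$ close to $v^0$ and $(y,c)$ small.

*Step 3: making the central loop embedded.* Fix a trigonometric polynomial $v$ near $v^0$. Put $\hat v=v+w(v,0,0)$ and $\gamma_v=\sigma_v(\cdot,0,0)$. The linearization of (12) along $\gamma_v$,
$$
\dot\xi=A(s)\xi+Z(\gamma_v(s),0)\,\delta v, \tag{14}
$$
is analytic and controllable on $[0,1]$. It is therefore controllable on every subinterval, using smooth inputs supported in its interior. Indeed, an adjoint solution annihilating $Z(\gamma_v,0)$ on a subinterval annihilates it on all of $[0,1]$.

A variation $\delta v$ with $\xi(0)=\xi(1)=0$ leaves $w$ unchanged to first order. It thus changes $\hat v$ by $\delta v$ and $\gamma_v$ by $\xi$. It follows that, for $0\le s<s'<1$, the maps
$$
v\mapsto\hat v(s)\in\mathbb R^n,\qquad v\mapsto\gamma_v(s')-\gamma_v(s)\in\mathbb R^N
$$
are submersions. For the first, prescribe $\delta v$ near $s$ and cancel $\xi(1)$ on a disjoint interval. For the second, steer $\xi$ from zero to any vector on $(s,s')$, and back to zero on $(s',1)$.

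By density and compactness, finitely many trigonometric variations suffice for surjectivity, simultaneously for all $s\in\mathbb T$, or for all $(s,s')$ in a compact subset of $\mathbb T^2$ off the diagonal. Within the corresponding finite-dimensional families, the zero sets in the variables $(v,s)$ and $(v,s,s')$ have codimensions $n>1$ and $N>2$. Their projections to the control variable are null.

We can therefore first perturb $v$ so that $\hat v$ never vanishes. Then $\gamma_v$ is immersed, and for some $\epsilon>0$ all $C^1$-close loops are immersed and injective on arcs of length $2\epsilon$. A second, smaller perturbation removes all coincidences $\gamma_v(s)=\gamma_v(s')$ with $\operatorname{dist}(s,s')\ge\epsilon$. Fix the resulting $v$, and write $\sigma=\sigma_v$, $\gamma=\gamma_v$, and $\bar u=v+w(v,y,c)$.

*Step 4: turning closed loops into spirals.* Let $Y(s)=D_y\sigma(s,0,0)$. By the choice of $\mathcal W$, there is a matrix $U(s)$ with columns in $\mathcal W$ such that
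$$
\dot B=AB+Z(\gamma,0)U+Y,\qquad B(0)=0,
$$
has $B(1)=0$. Thus $B$ is periodic and analytic. Define
$$
F(y)=\|y\|^{2q}y,\qquad\tilde\sigma=\sigma+B(s)F(y).
$$
With $\Delta=(\|y\|+\|c\|)\|y\|^{2q+1}$, Taylor expansion gives
$$
\begin{aligned}
\partial_s\tilde\sigma&=Z(\sigma,c)\bar u+\big(AB+Z(\gamma,0)U+Y\big)F\\
&=Z(\tilde\sigma,c)(\bar u+UF)+D_y\tilde\sigma\,F+O(\Delta).
\end{aligned}
$$
Since $DF(0)=0$, (13) also holds for $\tilde\sigma$ when $(y,c)$ is small. Hence the equation
$$
\partial_s\tilde\sigma=Z(\tilde\sigma,c)u+D_y\tilde\sigma\,\omega \tag{15}
$$
defines analytic functions $u=\bar u+UF+O(\Delta)$ and $\omega=F+O(\Delta)$. This proves (11), and $u\ne0$ by Step 3.

*Step 5: the remaining coordinates.* The orthogonal complement of $u(s,0,0)$ is an oriented vector bundle over a circle, so it has a continuous periodic frame. Approximate this frame by trigonometric polynomials, project it onto $u(s,y,c)^\perp$, and orthonormalize. This gives an analytic $E$.

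Consider the map
$$
(s,y,p,c)\mapsto\big(\tilde\sigma+Z(\tilde\sigma,c)Ep,\ c\big).
$$
On $\mathbb T\times\{0\}$ it is injective by Step 3, and its differential is invertible by (13) and (15). It is therefore an analytic diffeomorphism near $\mathbb T\times\{0\}$. The identities (10) follow from its definition and (15). ∎

The second lemma controls the errors caused by finite steps.

**Lemma 3.** Fix $b\ge3$ and $C\ge1$, and let $\delta>0$ be sufficiently small. Let $\alpha_k$ be as in Definition 1. Suppose that $r_k,\pi_k,w_k\ge0$ satisfy $r_0+\pi_0+w_0<\delta$ and, whenever $r_k+\pi_k+w_k<\delta$,
$$
\begin{aligned}
|r_{k+1}-r_k+\alpha_k\ell_k|&\le C\alpha_k\varepsilon_k,\\
\pi_{k+1}&\le(1-\alpha_k)\pi_k+C\alpha_k\varepsilon_k,\\
w_{k+1}&\le w_k+C\alpha_k\varepsilon_k,
\end{aligned}
$$
where $C^{-1}r_k^b\le\ell_k\le Cr_k^b$ and $\varepsilon_k=\pi_k(r_k+\pi_k)+r_k^{b+1}$. Then $r_k+\pi_k+w_k$ is nonincreasing, $\sum\alpha_k\varepsilon_k<\infty$, and $r_k,\pi_k\to0$.

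If also $\pi_0<r_0^{3/4}$, then $r_k>0$ for all $k$, $\pi_k\le r_k^b$ for large $k$, and
$$
r_{k+1}^{1-b}-r_k^{1-b}\sim(b-1)\,\alpha_k\ell_k/r_k^b. \tag{16}
$$
In particular, $r_k\asymp t_k^{-1/(b-1)}$.

*Proof.* We have $\varepsilon_k\le C\delta(\pi_k+\ell_k)$. If $6C^2\delta\le1$, induction shows that both $r_k+\pi_k+w_k$ and $r_k+\pi_k$ decrease by at least $\frac12\alpha_k(\pi_k+\ell_k)$ at each step. The first assertions follow because $\sum\alpha_k=\infty$.

Suppose $\pi_k<r_k^{3/4}$. Then $\varepsilon_k\le3r_k^{3/2}$, so
$$
r_{k+1}=r_k\big(1+O(\alpha_k\delta^{1/2})\big)>0,\qquad
\pi_{k+1}\le(1-\alpha_k+C\delta\alpha_k)\pi_k+C\delta\alpha_kr_k^b.
$$
For either exponent $a\in\{3/4,b\}$ and small $\delta$, these give
$$
\frac{\pi_{k+1}}{r_{k+1}^a}\le\Big(1-\frac{\alpha_k}2\Big)\frac{\pi_k}{r_k^a}+\frac{\alpha_k}4.
$$
With $a=3/4$, the inequality $\pi_k<r_k^{3/4}$ persists. With $a=b$, we obtain $\limsup\pi_k/r_k^b\le1/2$. Thus, for large $k$, $\varepsilon_k=O(r_k^{b+1})$ and $r_{k+1}=r_k-\alpha_k\ell_k(1+O(r_k))$. This implies (16), and summation gives the rate. ∎

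### B. Proof of Theorem 1

*Part 1.* By (6), $J_k$ decreases to a limit $J_\infty$. Put $e_k=J_k-J_\infty$. If some $e_k$ is zero, the run is constant from then on, so assume $e_k>0$. Applying (4) to the label and using (6),
$$
\|c(m_{k+1})-c(m_k)\|\le C\|d_k\|^2\le2C\bar\alpha(e_k-e_{k+1}).
$$
Hence $c(m_k)\to c_\infty$, with $\|c(m_k)-c_\infty\|\le2C\bar\alpha e_k$.

Let $m^*$ be an accumulation point, so that $J(m^*)=J_\infty$ and $c(m^*)=c_\infty$. Parameterize the leaf through $m^*$ locally by $\hat m(\theta)$. For $m_k$ close to $m^*$, put $\hat m_k=\hat m(\theta_k)$. Since $(\theta,c)$ is an immersion and $c=c_\infty$ on this leaf,
$$
\|\hat m_k-m_k\|\le C'\|c(m_k)-c_\infty\|\le2CC'\bar\alpha e_k.
$$
By compactness of $K$, the constant $C'$ can be chosen independently of $m^*$. We may therefore fix $\bar\alpha$, independently of the run, so small that
$$
|J(\hat m_k)-J_k|\le e_k/2,\qquad\|G(\hat m_k)-G_k\|\le e_k/2.
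$$

The function $J\circ\hat m$ is analytic and has gradient $G\circ\hat m$. The Łojasiewicz inequality [2] gives $a>0$ and $\vartheta\in(0,1)$ such that $\|G\circ\hat m\|\ge a|J\circ\hat m-J_\infty|^\vartheta$ near $\theta^*$. Thus
$$
\|G_k\|\ge a(e_k/2)^\vartheta-e_k/2
$$
whenever $m_k$ is close to $m^*$. Cover the compact accumulation set by finitely many such neighborhoods. This gives $a'>0$ and $\vartheta\in(0,1)$ with $\|G_k\|\ge a'e_k^\vartheta$ for all large $k$. By (6) and concavity,
$$
\|d_k\|\le\frac{2(e_k-e_{k+1})}{a'e_k^\vartheta}\le\frac{2\big(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\big)}{a'(1-\vartheta)}.
$$
Hence $\sum\alpha_k\|G_k\|<\infty$. By (3b) the run has finite length, and $G=0$ at its limit by Proposition 1. The rate $o(1/t_k)$ follows because the tails of this series vanish.

*Part 2.* We follow [4]. For small $\alpha$, the iteration map $T$ is $C^1$-close to the identity near $K$, so it is a local diffeomorphism. At a point where $G=0$, we have $DT\,Zv=Z(I-\alpha S)v$. By (5), $S$ is symmetric, so at a strict saddle $DT$ has an eigenvalue greater than $1$.

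The center-stable manifold theorem [17, Theorem III.7] gives a neighborhood of the saddle such that the points whose forward orbit stays in it lie in a submanifold of positive codimension. Countably many such neighborhoods cover the strict saddles in $K$. A run converging to a strict saddle eventually stays in one of them. Its initial point therefore belongs to a countable union of preimages of null sets under local diffeomorphisms, which is null. ∎

### C. Proof of Theorem 2

Use the coordinates of Lemma 2, and put
$$
r=\|y\|,\qquad\pi=\|p\|,\qquad\varepsilon=\pi(r+\pi)+r^{4q+4}.
$$
For small $\delta>0$, define
$$
J=\tfrac12(r^2+\pi^2),\qquad\mathcal N=\{r+\pi+\|c\|<\delta\},\qquad\mathcal B=\mathcal N\cap\{\pi<r^{3/4}\}.
$$
Analytic functions on this chart extend to an ambient neighborhood by composition with the nearest-point projection onto $\mathcal M$. Below we use only that
$$
J\asymp r^2+\pi^2,\qquad dJ=y^\top dy+p^\top dp+O(\varepsilon). \tag{17}
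$$

If $n_c=0$, the set $\{y=p=0\}$ is a compact analytic curve in $\mathbb R^{n+n_x}$. We use the following consequence of Cartan's Theorem B [18], applied to powers of the ideal sheaf of this curve: a function analytic near the curve agrees along it, to any prescribed finite order, with a function analytic on the whole space. Choose such functions $\hat y,\hat p$ agreeing with $y,p$ to order $4q+5$. Then $J=\frac12(\|\hat y\|^2+\|\hat p\|^2)$ is globally analytic and nonnegative. It satisfies (17) because $(r+\pi)^{4q+4}=O(\varepsilon)$.

Extend $u,E,\omega$ independently of $p$. The identities (10) then hold up to $O(\pi)$, so (17) gives
$$
u^\top G=-\omega^\top y+O(\varepsilon),\qquad E^\top G=p+O(\varepsilon).
$$
Consequently,
$$
G=-\beta u+Ep+O(\varepsilon),\qquad\beta:=\frac{\omega^\top y}{\|u\|^2}\asymp r^{2q+2}, \tag{18}
$$
where we used (11). In particular, $\|G\|^2$ and $\pi\|G\|$ are both $O(\varepsilon)$. For small $\delta$, a step from $\mathcal N$ stays in the chart, and (4) yields
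$$
\begin{aligned}
s^+&=s+\alpha\beta+O(\alpha\varepsilon),& y^+&=y-\alpha\beta\omega+O(\alpha\varepsilon),\\
p^+&=(1-\alpha)p+O(\alpha\varepsilon),& c^+&=c+O(\alpha\varepsilon).
\end{aligned} \tag{19}
$$
The constants do not depend on $\delta$ or on $\alpha\in(0,1]$.

Taking norms in the equation for $y$ gives $r^+=r-\alpha\ell+O(\alpha\varepsilon)$, where $\ell=\beta\,\omega^\top y/r\asymp r^{4q+3}$, and $\ell=0$ if $r=0$. Lemma 3 thus applies with $b=4q+3$ and $w=\|c\|$. Every run from $\mathcal B$ stays in $\mathcal N$ and satisfies, for large $k$,
$$
r_k\asymp t_k^{-1/(4q+2)},\qquad\pi_k\le r_k^{4q+3},\qquad\varepsilon_k=O(r_k^{4q+4}).
$$
By (17) and (18), $J_k\asymp r_k^2$ and $\|G_k\|\asymp r_k^{2q+2}$. These are the first two estimates in (9). Comparing $\sum\alpha_k\|G_k\|$ with an integral gives the third.

Finally, lift $s_k$ to $\mathbb R$. By (19), for large $k$ its increments are positive and comparable to $\|d_k\|$. They tend to zero and have infinite sum, so $s_k$ accumulates at every point of $\mathbb T$. Since $\sum\alpha_k\varepsilon_k<\infty$, the sequence $c_k$ has a limit $c_\infty$. The accumulation set is therefore the embedded circle $\{y=p=0,\ c=c_\infty\}$. On this circle $J=0$, and $\partial_s\theta=u\ne0$ by (10).

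The set $\mathcal N\setminus\mathcal B$ is contained in $\{r\le\delta^{4/3}\}$. Its share of the volume of $\mathcal N$ is $O(\delta^{n_y/3})$, which is below $\tau$ for small $\delta$. ∎

### D. Proof of Theorem 3

Let $\xi$ be a nonzero multiple of a nonzero vector $\Omega_{ij}(m^*)$. For a symmetric matrix $Q$, define
$$
J^*=\xi^\top\big(x-x^*-V(m^*)(\theta-\theta^*)\big)+\tfrac12(\theta-\theta^*)^\top Q(\theta-\theta^*).
$$
Then $G(m^*)=0$. By (5), the skew-symmetric part $\Sigma$ of $S^*=S(m^*)$ is nonzero and does not depend on $Q$. The symmetric part of $S^*$ can be assigned freely through $Q$.

Choose an orthonormal basis in which $\Sigma$ is block diagonal. Scale $\xi$ and choose $Q$ so that
$$
S^*=\operatorname{diag}\left(\begin{bmatrix}2&2\\-2&-1\end{bmatrix},\ I+\Sigma'\right),
$$
with $\Sigma'$ skew-symmetric. The first block has eigenvalues $(1\pm i\sqrt7)/2$, so all eigenvalues of $S^*$ have positive real part. Hence $S^{*\top}P+PS^*\succ0$ for some $P\succ0$. At the same time, the second basis vector $v$ satisfies $v^\top S^*v=-1$.

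Both strict inequalities hold uniformly on a small compact neighborhood $K$ of $m^*$, for all costs sufficiently $C^3$-close to $J^*$. Applying (4) to the components of $G$ gives, for $m_k\in K$,
$$
G_{k+1}=\big(I-\alpha_kS(m_k)\big)G_k+O(\alpha_k^2\|G_k\|^2).
$$
Write $\|v\|_P^2=v^\top Pv$. There are then $a,\bar\alpha>0$, uniform over these costs, such that $\alpha_k\le\bar\alpha$ implies
$$
\|G_{k+1}\|_P\le(1-a\alpha_k)\|G_k\|_P.
$$
As long as $m_0,\dots,m_k\in K$, telescoping gives $\sum_{l\le k}\alpha_l\|G_l\|_P\le\|G_0\|_P/a$. By (3b), the length of the run up to $m_{k+1}$ is $O(\|G_0\|)$.

Shrinking $\mathcal B$ and the neighborhood of $J^*$ makes $\|G_0\|$ so small that the run never leaves $K$. It then has finite length, and $G_k\to0$ because $t_k\to\infty$. Its limit lies in $K$, where $v^\top Sv<0$, and is therefore a strict saddle. ∎
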